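# Caps as Slices of a Unit Ball: A Short Proof of the Cap-Ball-Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cap-Ball-Duality of Thordsen & Schubert (2024) gives the center and radius of the hyperball that corresponds to a hyperspherical cap under stereographic projection. Their proof reduces a long chain of nested radicals. The shortest earlier proofs we know expand a quadratic inequality, complete the square, and simplify the resulting radius. We show that one rescaling removes these calculations. At the right scale, the projected cap is a slice of the *unit* ball around the cap's direction vector, and the offset of the slice is the cap's bias. Center and radius are then read off by Pythagoras' theorem. The argument uses no continuity and no cited results, and it also gives the duality with hyperellipsoids. We further obtain the map from hyperballs to caps, where we correct a sign in the original formulae.

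## 1 Introduction

A linear decision rule on stereographically embedded data acts as a distance threshold on the original data. To use this in a classifier or a search index, one needs the center and radius of the corresponding hyperball. Thordsen & Schubert (2024, Theorem 1) give both in their Cap-Ball-Duality. They propose a center, verify in about twenty steps that all boundary points have the same distance from it, and pass to the interior by continuity.

The geometry is classical, and equivalent formulae in arbitrary dimension are stated by Lagarias et al. (2002, Section 5). The shortest derivations we know follow the textbook method of inserting the projection into the equation of the hyperplane and completing the square. Noma & Konoshima (2014, Section 3.2.1) use this method for hashing. Closest to our argument is Lemma 6 of Petković et al. (2011), who insert an inversion into the inequality of the cap. Up to notation and scale, their inequality (13) is our first step. They continue in coordinates, obtain a three-term expression for the squared radius, and simplify it. It is also classical that inversion turns a half-space away from its center into a ball, so that a projected cap is a slice of some ball.

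We claim neither the formulae nor these ideas as new. Our contribution is a normalization under which that ball has radius one and the parameters of the slice are the parameters of the cap, which leaves no radius to simplify. We first prove the Cap-Ball-Duality in full, including the particular form of the center given by Thordsen & Schubert. We then derive the opposite direction and the case of arbitrary poles, and finally explain the geometry behind the normalization.

## 2 Hyperspherical Embeddings

Let $\mathcal S_d$ be the unit sphere in $\mathbb R^{d+1}$. We write $[x,\lambda]$ for $x\in\mathbb R^d$ with the coordinate $\lambda$ appended, and $\bar u$ for the first $d$ coordinates of $u\in\mathbb R^{d+1}$. Fix a scale $s>0$ and a direction $v\in\mathcal S_d$ with $v_{d+1}\neq0$. The lift

$$H(x):=\left[x,\ \frac{s-\langle x,\bar v\rangle}{v_{d+1}}\right]$$

maps $\mathbb R^d$ bijectively onto the hyperplane $\langle u,v\rangle=s$. For $v=(0,\ldots,0,1)$ it is $H(x)=[x,s]$. The embedding and unembedding of Thordsen & Schubert, with the arguments $v$ and $s$ suppressed, are

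$$S(x):=\frac{2s\,H(x)}{\|H(x)\|^2}-v \qquad\text{and}\qquad S^{-1}(y):=\frac{2s\,(\bar y+\bar v)}{\|y+v\|^2}.$$

They are mutually inverse bijections between $\mathbb R^d$ and $\mathcal S_d\setminus\{-v\}$. Indeed, $u\mapsto 2su/\|u\|^2$ is its own inverse on $\mathbb R^{d+1}\setminus\{0\}$, and

$$\left\|\frac{2su}{\|u\|^2}-v\right\|^2=1+\frac{4s\,(s-\langle u,v\rangle)}{\|u\|^2}$$

equals $1$ exactly when $\langle u,v\rangle=s$.

## 3 Hyperspherical Caps and Hyperballs

Throughout this section, $v=(0,\ldots,0,1)$.

**Definition 1 (Hyperspherical Cap).** The cap with direction $p\in\mathcal S_d$ and bias $b\in(-1,1)$ is $C(p,b):=\{y\in\mathcal S_d\mid\langle y,p\rangle>b\}$.

**Definition 2 (Hyperball).** The hyperball with center $c\in\mathbb R^d$ and radius $r>0$ is $B(c,r):=\{x\in\mathbb R^d\mid\|x-c\|<r\}$.

The number $t=b+p_{d+1}$ is the signed distance from the pole $-v$ to the hyperplane of the cap. The idea of the proof is to scale the lifted data until its height is $t$ as well.

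**Theorem 1 (Cap-Ball-Duality).** *Let $s>0$, $p\in\mathcal S_d$, and $b\in(-1,1)$ with $t:=b+p_{d+1}>0$. Then $S^{-1}(C(p,b))=B(c,r)$, where*

$$c=\frac st\,\bar p \qquad\text{and}\qquad r=\frac st\sqrt{1-b^2}. \tag{1}$$

*In terms of $\alpha:=(1-b^2)/(2t)$, these values are*

$$c=S^{-1}\!\left(\frac{p-\alpha v}{\|p-\alpha v\|}\right) \qquad\text{and}\qquad r=s\sqrt{\frac{2\alpha}{t}}. \tag{2}$$

**Proof.** Since $t>0$, the cap omits $-v$, so its image consists of all $x$ with $\langle S(x),p\rangle>b$. Put $z:=\frac ts H(x)$. Then $S(x)=2tz/\|z\|^2-v$, and from $b+\langle v,p\rangle=t$ and $\|p\|=1$ we get

$$\langle S(x),p\rangle>b \iff 2\langle z,p\rangle>\|z\|^2 \iff \|z-p\|<1. \tag{3}$$

With $c$ and $r$ as in (1), we have $z-p=\left[\tfrac ts(x-c),\ b\right]$. By Pythagoras, (3) therefore says $\|x-c\|<r$.

It remains to rewrite (1) as (2), which is immediate for $r$. At $x=c$ we have $z=p+bv$, so $0<\|z\|^2=1+2b(t-b)+b^2=2t(\alpha+b)$ and

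$$S(c)=\frac{p+bv}{\alpha+b}-v=\frac{p-\alpha v}{\alpha+b}. \tag{4}$$

Thus the unit vector $S(c)$ is a positive multiple of $p-\alpha v$, as (2) claims. ∎

Replacing the strict inequalities in (3) by weak ones, or by equalities, gives the same statement for closed caps and balls, or for their boundaries.

For comparison, the textbook method expands the condition $\langle S(x),p\rangle>b$ and collects terms to reach

$$t\|x\|^2-2s\langle x,\bar p\rangle+s^2(b-p_{d+1})<0.$$

It then completes the square to find

$$r^2=\frac{s^2\|\bar p\|^2}{t^2}-\frac{s^2(b-p_{d+1})}{t},$$

and finally eliminates $\|\bar p\|^2$ and cancels terms to arrive at (1). The form (2) must still be checked afterwards. In the proof above, the only expansion on the way to (1) is $\|z-p\|^2=\|z\|^2-2\langle z,p\rangle+1$, and the radius appears directly in its final form.

The relation $p=z-bv$ at the center also tells us how to go back: the direction $p$ is obtained by shifting $[c,s]$ along $v$ and normalizing.

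**Theorem 2 (Ball-Cap-Duality).** *Let $s>0$, $c\in\mathbb R^d$, and $r>0$. Then $S(B(c,r))=C(p,b)$ for*

$$p=\beta\,[c,\ s-h] \quad\text{and}\quad b=\beta h, \qquad\text{where}\quad h:=\frac{\|c\|^2+s^2-r^2}{2s},\quad \beta:=\frac1{\sqrt{r^2+h^2}}.$$

**Proof.** The choice of $h$ gives $\|c\|^2+(s-h)^2=r^2+h^2$, so $\|p\|=1$. Further, $1-b^2=\beta^2r^2>0$ and $t=b+p_{d+1}=\beta s>0$. Hence Theorem 1 applies, and (1) returns the given $c$ and $r$. ∎

Thordsen & Schubert (2024, Theorem 2) write the last coordinate of $p$ as $\sqrt{1-\beta^2\|c\|^2}$. Their formulae agree with ours when $\|c\|^2\le r^2+s^2$. Otherwise this root has to be taken with a negative sign. The Appendix gives the comparison and an example.

## 4 Hyperspherical Caps and Hyperellipsoids

Neither (3) nor (4) refers to coordinates. The same proof therefore handles a tilted direction $v$, and yields the Cap-Ellipsoid-Duality of Thordsen & Schubert.

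**Theorem 3 (Cap-Ellipsoid-Duality).** *Let $s>0$, let $p,v\in\mathcal S_d$ with $v_{d+1}\ne0$, and let $b\in(-1,1)$ with $t:=b+\langle p,v\rangle>0$. Then*

$$S^{-1}(C(p,b))=\left\{x\in\mathbb R^d \;\middle|\; \|x-c\|^2+\frac{\langle x-c,\bar v\rangle^2}{v_{d+1}^2}<r^2\right\},$$

*where $c=\frac st(\bar p+b\bar v)$ and $r=\frac st\sqrt{1-b^2}$. These values again satisfy (2). For $\bar v\neq0$, the set is a hyperellipsoid with radius $r|v_{d+1}|$ along $\bar v$ and radius $r$ in every direction orthogonal to $\bar v$.*

**Proof.** As before, the cap omits $-v$ and (3) holds for $z=\frac tsH(x)$. Since $\langle p+bv,v\rangle=t$, we have $\frac tsH(c)=p+bv$. This gives (4), hence (2), and also

$$z-p=\tfrac ts\bigl(H(x)-H(c)\bigr)+bv.$$

The two summands are orthogonal, so (3) says $\|H(x)-H(c)\|<r$. By the definition of $H$, this is the stated inequality. Its quadratic form has eigenvalue $1+\|\bar v\|^2/v_{d+1}^2=1/v_{d+1}^2$ along $\bar v$ and eigenvalue $1$ on the orthogonal complement, which gives the radii. ∎

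## 5 Choice of Scale

The factor $t/s$ has a geometric explanation, which the proofs do not depend on. The flat base of the cap is the set $\{y\mid\|y\|<1,\ \langle y,p\rangle=b\}$, a $d$-dimensional ball of radius $\sqrt{1-b^2}$. After moving the pole $-v$ to the origin, the base becomes

$$\{z\mid\|z-v\|<1,\ \langle z,p\rangle=t\}.$$

By (3), the lifted and rescaled image of the cap is

$$\{z\mid\|z-p\|<1,\ \langle z,v\rangle=t\}.$$

The two sets differ only by exchanging $p$ and $v$, which a reflection does. So $t$ is the height at which the image of the cap is a mirror copy of the cap's own base.

This is the symmetry behind the subcontrary sections of a cone (Apollonius, *Conics* I.5), on which the classical synthetic proof of circle preservation rests; see Casselman (2009). The center has a classical description as well. For $b\ne0$, the tangent cone along the boundary of the cap has its apex at $p/b$, and the line from $-v$ to this apex has direction $p+bv$. The center is therefore the projection of the apex, as in the theorem of Chasles (1842).

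## 6 Conclusion

After rescaling, a point is embedded into the cap $C(p,b)$ exactly when its lift lies within distance one of $p$. The lifted data lies in a hyperplane at signed distance $b$ from $p$, so Pythagoras' theorem gives the Cap-Ball-Duality with its center and radius. The same observation covers arbitrary poles and leads to formulae for the opposite direction that hold for every hyperball.

## References

Apollonius of Perga. *Conics*, Book I, Proposition 5.

Bill Casselman. Stereographic projection. *Essays on Automorphic Forms*, University of British Columbia, 2009.

Michel Chasles. Sur une propriété de la projection stéréographique. *Journal de mathématiques pures et appliquées*, 1re série, 7:272, 1842.

Jeffrey C. Lagarias, Colin L. Mallows, and Allan R. Wilks. Beyond the Descartes circle theorem. *American Mathematical Monthly*, 109(4):338–361, 2002. arXiv:math/0101066.

Yui Noma and Makiko Konoshima. Eclipse hashing: Alexandrov compactification and hashing with hyperspheres for fast similarity search. arXiv:1406.3882, 2014.

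Marko D. Petković, Dragoljub Pokrajac, and Longin Jan Latecki. Spherical coverage verification. arXiv:1109.2361, 2011.

Erik Thordsen and Erich Schubert. Explicit formulae to interchangeably use hyperplanes and hyperballs using inversive geometry. arXiv:2405.18401, 2024.

## A Appendix

**Comparison of Theorem 2 with the original formulae.** Thordsen & Schubert (2024, Theorem 2) state

$$\beta=\frac{2s}{\sqrt{(\|c\|^2+r^2+s^2)^2-4\|c\|^2r^2}},\qquad p=[\beta c,\ q],\qquad b=\frac{s\sqrt{s^2+\beta^2\|c\|^2r^2}-r^2q}{r^2+s^2},$$

with $q=\sqrt{1-\beta^2\|c\|^2}$.

The radicand in $\beta$ equals $(\|c\|^2+s^2-r^2)^2+4s^2r^2=4s^2(h^2+r^2)$, so their $\beta$ is ours. Our unit vector $p$ has last coordinate

$$\beta(s-h)=\frac{\beta\,(r^2+s^2-\|c\|^2)}{2s},$$

which equals $q$ if $\|c\|^2\le r^2+s^2$ and $-q$ otherwise.

For the bias, $\|c\|^2+s^2=2sh+r^2$ gives

$$s^2+\beta^2\|c\|^2r^2=\beta^2\bigl(s^2h^2+r^2(\|c\|^2+s^2)\bigr)=\beta^2(sh+r^2)^2,$$

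where $sh+r^2=(\|c\|^2+s^2+r^2)/2>0$. With $\beta(s-h)$ in place of $q$, their bias therefore becomes

$$\beta\,\frac{s(sh+r^2)-r^2(s-h)}{r^2+s^2}=\beta h,$$

which is ours.

To see that the sign matters, take $d=1$, $s=r=1$, and $c=2$. Theorem 2 gives $p=(2,-1)/\sqrt5$ and $b=2/\sqrt5$. The nonnegative root gives $p=(2,1)/\sqrt5$ and $b=1/\sqrt5$, and by (1) that cap corresponds to $B(1,1)$ instead of $B(2,1)$.
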